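\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{informal}{Theorem~\ref{thm:main}}

\newcommand{\eps}{\varepsilon}
\newcommand{\ci}{\mathbf{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\nrm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\bigO}[1]{\mathcal{O}\!\left(#1\right)}
\newcommand{\bigOt}[1]{\widetilde{\mathcal{O}}\!\left(#1\right)}

\title{Mixed-state tomography using state-preparation unitaries,\\ without phase estimation}
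\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the mixed-state tomography theorem of van Apeldoorn, Cornelissen, Gily\'en and Nannicini (2022): a $d$-dimensional state of rank $r$ can be learned to error $\eps$ in Schatten $q$-norm with $\widetilde{\mathcal O}(dr^{1/q}/\eps)$ queries to a unitary that prepares a purification, and to its inverse.

Our algorithm rotates single qubits by the entries of its current error, measures them, and averages the outcomes. This halves the error in operator norm. We need no Fourier transform, phase estimation, unbiased estimator or median trick, and the only concentration bound we use is Hoeffding's scalar inequality. The proof retains the gate complexity of the original theorem, and lowers the query complexity to $\mathcal O((d+\log(1/\delta))r^{1/q}/\eps)$ for failure probability~$\delta$.
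\end{abstract}

\section{Introduction}

In state tomography one has to write down a matrix that is close to an unknown quantum state. If the state comes from a quantum circuit, then one can do more than measure copies of it, since the circuit can also be run coherently and in reverse. Van Apeldoorn, Cornelissen, Gily\'en and Nannicini~\cite{vACGN} showed that this quadratically improves the dependence on the precision. Their main result, \cite[Theorem~45]{vACGN}, achieves this for mixed states, however large the purifying register is. This paper gives a simpler proof of that theorem.

In what follows $\rho\in\C^{d\times d}$ is a state of rank at most $r$, and $U$ is an $a$-qubit unitary such that $U\ket{0^a}$ is a purification of $\rho$. A \emph{query} is one use of $U$ or $U^\dagger$. We want an estimate of $\rho$ with Schatten $q$-norm error at most $\eps$, except with probability $\delta$.

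\paragraph{Related work.}
From copies alone, trace-norm tomography takes $\widetilde\Theta(dr/\eps^2)$ samples~\cite{HHJ,OW}. The upper bound now has a simple proof by reduction to pure states~\cite{PSTW}, but that reduction produces copies of a small purification, not a unitary that prepares one. The inverse is essential for doing better: Goldin~\cite{Gol} shows that $\Omega(dr/\eps^2)$ forward queries are needed when the purifying register is large.

The proof in \cite{vACGN} builds on quantum gradient estimation~\cite{Jor,GAW}, which Huggins et al.~\cite{HWM} had applied to expectation values. It estimates each entry of $\rho$ to precision about $\eps/\sqrt d$. These errors add up to only $\eps$ in operator norm provided they are independent and essentially unbiased. Much of the work goes into securing this, through an unbiased form of phase estimation that survives both boosting and finite precision. Chen, Gily\'en and de Wolf~\cite{CGW} later developed a Gaussian form of phase estimation, and an unbiased tomography procedure for pure states.

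The circuit ideas closest to ours come from later work on expectation values. Wada, Yamamoto and Yoshioka~\cite{WYY} repeatedly subtract the current estimate and magnify the remainder. Koizumi, Wada, Mizukami and Yoshioka~\cite{KWMY} observe that $R$ copies of the probe register can be prepared together at $\sqrt R$ times the cost of one. Both works use Fourier transforms and coordinate-wise medians. Wada and Yoshioka~\cite{WY} read out a joint phase kickback by single-qubit measurements, and obtain tomography of a pure ground state from a nearly unbiased version of that readout. We use all three ideas. Single-qubit probes also appear in shadow tomography from copies~\cite{Sin,Li}, and our schedule of failure probabilities is the usual one for avoiding logarithmic losses~\cite{HBB,KLY,HKOT}.

\paragraph{Our results.}
We prove the following slight strengthening of \cite[Theorem~45]{vACGN}.

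\begin{informal}
(Informal) A state of rank $r$ can be estimated to error $\eps$ in Schatten $q$-norm with $\bigO{(d+\log(1/\delta))r^{1/q}/\eps}$ queries and $\bigOt{(da+d^{3.5})r^{1/q}/\eps}$ other gates. For constant $\delta$ this is $\bigO{d/\eps}$ queries in operator norm, and $\bigO{dr/\eps}$ in trace norm.
\end{informal}

Suppose that we know a matrix $\sigma$ for which $A:=t(\rho-\sigma)$ has operator norm at most $1$. For each of the $2d^2$ real coordinates of $A$ we take $n=\Theta(d+\log(1/\delta))$ qubits, and rotate each of them by that coordinate. Measuring and averaging gives the coordinate-wise sine of $A$, plus noise of operator norm at most $1/3$. The sine is a bias, but a harmless one: the rows and columns of $A$ have length at most $1$, and so the bias has operator norm at most $1/6$. Thus we learn $A$ to within $1/2$, and can continue with $2t$ in place of $t$.

All the rotations together amount to the single phase $\frac{nt}{2}\re\Tr(M\rho)$, up to known terms, where $M$ is an average of $n$ random sign matrices. The lemma that bounds the noise also shows that $\nrm M\le 1/3$ with high probability. Hence Hamiltonian simulation applies this phase with $\bigO{nt}$ queries.

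To our knowledge, the new step is to use about $d$ probes per entry and run the induction in operator norm, which is what makes unbiasedness unnecessary. Table~\ref{tab:compare} shows what this saves. We do not revisit the lower bounds or the other results of \cite{vACGN}, and we do not rely on any result proved there.

\begin{table}[ht]
\centering\small
\begin{tabular}{||l|p{6.3cm}|p{5.4cm}||}
\hline
 & \cite[Sections 6--8]{vACGN} & This paper\\
\hline\hline
Readout & Phase estimation with a random shift & Measure single qubits and average\\
\hline
Bias & Symmetric boosting, its finite-precision analysis, and couplings & $|\sin\theta-\theta|\le|\theta|^3/6$\\
\hline
Concentration & A matrix series inequality, and a norm bound for subgaussian matrices & Lemma~\ref{lem:signs}, used twice\\
\hline
Queries & $\frac{d}{\eps}r^{1/q}\log^{3/2}(d/\eps)$ & $\frac d\eps r^{1/q}$\\[.5ex]
\hline
\end{tabular}
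\caption{The two proofs, with query complexities for constant $\delta$. Both use the standard tools of Section~\ref{sec:block}, and both end with the same norm conversion.}
\label{tab:compare}
\end{table}

\section{Preliminaries}

This section fixes notation and states the standard results that we use.

\subsection{Notation and computational model}

Let $[d]:=\{0,\dots,d-1\}$. We write $\nrm A_q$ for the Schatten $q$-norm and $\nrm A$ for the operator norm. The real and imaginary parts of the entry $A_{jk}$ are $A^{(0)}_{jk}$ and $A^{(1)}_{jk}$, and
\[
\ip AB:=\re\Tr(A^\dagger B)=\sum_{c,j,k}A^{(c)}_{jk}B^{(c)}_{jk}.
\]
By padding $\rho$ with zeros we may assume that $d\ge2$ is a power of two.

We use Hoeffding's inequality~\cite{Hoe} in this form: for independent signs $x_i\in\{\pm1\}$ with arbitrary means, a real vector $w$, and $z>0$,
\begin{equation}\label{eq:hoeffding}
\Pr\Big[\sum_i w_i(x_i-\E x_i)\ge z\Big]\le e^{-z^2/(2\nrm w_2^2)}.
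\end{equation}

The computational model is that of \cite{vACGN}. The gates are CNOT and all single-qubit gates, and a classical controller, whose work is not counted, may choose them based on earlier measurement outcomes. The notation $\widetilde{\mathcal O}$ hides factors polylogarithmic in $d/(\delta\eps)$, or, in Section~\ref{sec:prepare}, in the parameters $n$, $t$, $1/p$ and $1/\xi$ used there.

\subsection{Block-encodings}\label{sec:block}

A unitary $W$ \emph{block-encodes} $A$ with $b$ ancillas if $(\bra{0^b}\otimes I)W(\ket{0^b}\otimes I)=A$. Work qubits that are always returned exactly to $\ket0$ are left implicit. We need two general-purpose results due to Low and Chuang, in the form given by Gily\'en, Su, Low and Wiebe.

\begin{lemma}[Hamiltonian simulation, {\cite{LC19}, \cite[Corollary~62]{GSLW}}]\label{lem:sim}
Let $W$ block-encode a Hermitian matrix $F$, let $\tau>0$, and let $\xi\in(0,\frac12)$. With $\bigO{\tau+\log(1/\xi)}$ possibly controlled uses of $W$ and $W^\dagger$, one can block-encode a matrix within $\xi$ of $e^{\ci\tau F}$ in operator norm.
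\end{lemma}

\begin{lemma}[Uniform amplification, {\cite{LC17}, \cite[Theorem~30]{GSLW}}]\label{lem:amp}
Let $\gamma>1$ and $\xi\in(0,\frac12)$, and let $W$ block-encode a matrix $A$ with $\nrm{\gamma A}\le\frac12$. With $\bigO{\gamma\log(\gamma/\xi)}$ uses of $W$ and $W^\dagger$, one can block-encode a matrix within $\xi$ of $\gamma A$ in operator norm.
\end{lemma}

Both circuits treat $W$ as a black box and add $\bigO1$ ancillas. For each use of $W$ they apply $\bigO1$ elementary gates and \emph{zero-tests}, that is, NOT gates controlled on the $b$ ancillas all being zero. A zero-test takes $\bigO b$ gates and depth $\bigO{\log b}$. Lemma~\ref{lem:amp} is needed only for the gate count.

\section{Estimating a matrix using single-qubit probes}\label{sec:probes}

In this section we show that one product state suffices to estimate a matrix of norm at most $1$ to within $1/2$. Fix $p\in(0,\frac12)$ and let
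\begin{equation}\label{eq:n}
n:=\lceil 72(9d+\ln(1/p))\rceil,\qquad N:=2d^2n.
\end{equation}
We index strings $x\in\{\pm1\}^N$ by $(c,j,k,\ell)\in\{0,1\}\times[d]\times[d]\times[n]$, and define $M(x)\in\C^{d\times d}$ by averaging over the last index:
\[
M(x)^{(c)}_{jk}:=\frac1n\sum_{\ell\in[n]}x_{cjk\ell}.
\]

\subsection{A bound on averages of signs}

The following is the usual net argument; see for example \cite{RV}.

\begin{lemma}\label{lem:signs}
If $x\in\{\pm1\}^N$ has independent coordinates, then $\nrm{M(x)-\E M(x)}\le\frac13$ with probability at least $1-p$.
\end{lemma}

\begin{proof}
Let $Z:=M(x)-\E M(x)$. For unit vectors $u,v\in\C^d$, the number $\re(u^\dagger Zv)=\ip{uv^\dagger}{Z}$ is a sum as in \eqref{eq:hoeffding} with $\nrm w_2^2=\|uv^\dagger\|_2^2/n=1/n$. So it exceeds $\frac16$ with probability at most $e^{-n/72}$.

Take a maximal $\frac14$-separated set of unit vectors in $\C^d$. By comparing volumes, it has at most $9^{2d}$ points. Moving $u$ and $v$ to their nearest points in this set changes $u^\dagger Zv$ by at most $\nrm Z/2$. Hence if $\nrm Z>\frac13$, then $\re(u^\dagger Zv)>\frac16$ for some pair from the set. This has probability at most $9^{4d}e^{-n/72}\le e^{9d-n/72}\le p$.
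\end{proof}

\subsection{Measuring the probes}

Let the qubit states $\ket0$ and $\ket1$ stand for the signs $-1$ and $+1$. The \emph{probe state} of $A\in\C^{d\times d}$ is
\begin{equation}\label{eq:probe}
\ket{\Psi_A}:=\frac1{\sqrt{2^N}}\sum_{x\in\{\pm1\}^N}e^{\ci\frac n2\ip{M(x)}A}\ket x
=\bigotimes_{c,j,k,\ell}\frac{e^{-\ci A^{(c)}_{jk}/2}\ket0+e^{\ci A^{(c)}_{jk}/2}\ket1}{\sqrt2}.
\end{equation}

\begin{proposition}\label{prop:read}
Let $\nrm A\le1$, and let $y\in\{\pm1\}^N$ be the result of measuring the Pauli operator $Y$ on each qubit of $\ket{\Psi_A}$. Then $\nrm{M(y)-A}\le\frac12$ with probability at least $1-p$.
\end{proposition}

\begin{proof}
By \eqref{eq:probe} the outcomes are independent, with $\E y_{cjk\ell}=\sin A^{(c)}_{jk}$. By Lemma~\ref{lem:signs} it suffices to show that the bias $B:=\E M(y)-A$ has norm at most $\frac16$.

For $|\theta|\le1$ we have $|\sin\theta-\theta|\le\theta^2/6$. Applying this to the real and imaginary parts gives $|B_{jk}|\le|A_{jk}|^2/6$. Every row and column of $A$ has Euclidean length at most $1$, so for unit vectors $u,v$,
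\[
|u^\dagger Bv|\le\sum_{j,k}\frac{|A_{jk}|^2}{6}\cdot\frac{|u_j|^2+|v_k|^2}{2}\le\frac16.\qedhere
\]
\end{proof}

\section{Intermezzo: preparing the probes with a state-preparation unitary}\label{sec:prepare}

We now prepare the probe state of $t(\rho-\sigma)$ with $\bigO{nt}$ queries, keeping $p$ and $n$ as in \eqref{eq:n}. We follow the pattern of \cite[Section~7]{vACGN} and \cite{KWMY}: block-encode a random matrix, and then turn its expectation value into a phase.

\subsection{Block-encoding an average of signs}

Lemma~\ref{lem:signs}, applied to uniformly random signs, shows that $\nrm{M(x)}\le\frac13$ for all but a fraction $p$ of the strings $x$. Every matrix of norm at most $1$ has a block-encoding, and building this one takes no queries. The next lemma adds only the gate count, and a reader interested in queries can skip its proof.

\begin{lemma}\label{lem:encode}
Let $\xi\in(0,\frac12)$. There is a circuit $V$, controlled by a table of $2d^2$ integers, with the following property. For all but a fraction $2p$ of the strings $x$, if the table holds $T=nM(x)$, then $V$ block-encodes a matrix $\widetilde M(x)$ with $\|\widetilde M(x)-M(x)\|\le\xi$. The circuit has $\bigOt1$ ancillas, $\bigOt{d^{2.5}}$ gates and depth $\widetilde{\mathcal O}(\sqrt d)$.
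\end{lemma}

\begin{proof}
Let $\lambda:=\ln(4d^2/p)$, and let $m$ be the least power of two with $m\ge n\sqrt{\lambda/d}$. For uniform $x$, inequality \eqref{eq:hoeffding} and $n\ge2d$ give $\Pr[|T^{(c)}_{jk}|>m]\le2e^{-m^2/(2n)}\le p/(2d^2)$. So for all but a fraction $2p$ of the strings, $\nrm{M(x)}\le\frac13$ and the whole table lies in $[-m,m]$. Consider such a string.

We load the entries by a comparison, as in \cite{SLSB}. On input $\ket k$, use Hadamard gates to put the ancillas in uniform superposition over $(c,j,h)\in\{0,1\}\times[d]\times\{-m,\dots,m-1\}$. Apply the phase $\ci^c$ if $h<T^{(c)}_{jk}$, and $-\ci^c$ otherwise. Swap the registers holding $j$ and $k$, and repeat the Hadamard gates. The $(j,k)$ entry of the encoded block is
\[
\frac1{4md}\sum_{c\in\{0,1\}}\ci^c\Big((m+T^{(c)}_{jk})-(m-T^{(c)}_{jk})\Big)=\frac{M(x)_{jk}}{\gamma},
\qquad\text{where }\gamma:=\frac{2md}{n}\in\big[2\sqrt{d\lambda},4\sqrt{d\lambda}\big].
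\]
Fetching $T^{(c)}_{jk}$ through a binary tree of multiplexers, comparing it with $h$, and uncomputing takes $\bigOt{d^2}$ gates and depth $\bigOt1$. Lemma~\ref{lem:amp} removes the factor $\gamma$ with $\widetilde{\mathcal O}(\sqrt d)$ uses of this circuit.
\end{proof}

\subsection{Application to probe states}

\begin{proposition}\label{prop:prepare}
Let $t\ge1$, and let $\sigma\in\C^{d\times d}$ be known. A state within trace distance $4\sqrt p$ of $\ket{\Psi_{t(\rho-\sigma)}}$ can be prepared with $\bigO{nt}$ queries and $\bigOt{nt(a+d^{2.5})}$ other gates, in depth $\widetilde{\mathcal O}(nt(\sqrt d+\log a))$.
\end{proposition}

\begin{proof}
By \eqref{eq:probe}, known single-qubit rotations take $\ket{\Psi_{t\rho}}$ to $\ket{\Psi_{t(\rho-\sigma)}}$, so we may assume $\sigma=0$.

Take $V$ from Lemma~\ref{lem:encode} with $\xi:=p/(nt)$, and write $\widetilde M(x)$ for its encoded block for every $x$. Let $V'$ apply $V$ or $V^\dagger$ according to one more ancilla, with a Hadamard gate on that ancilla before and after. Then $V'$ block-encodes $\frac12(\widetilde M(x)+\widetilde M(x)^\dagger)$. Let it act on the register in which $U$ prepares $\rho$, and put $W:=U^\dagger V'U$. If we count the $a$ qubits of $U$ as ancillas, then $W$ block-encodes a real diagonal matrix $F$ on the table, whose entry at $nM(x)$ is
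\[
\tfrac12\Tr\big((\widetilde M(x)+\widetilde M(x)^\dagger)\rho\big)=\ip{\widetilde M(x)}{\rho}.
\]
One use of $W$ costs two queries, and to control $W$ it is enough to control $V'$.

Start from the uniform superposition over $x$ and compute the table $nM(x)$. Apply Lemma~\ref{lem:sim} to $W$ with time $nt/2$ and error $p$, and uncompute the table. Let $\omega$ be the inner product of the resulting state with $\ket{\Psi_{t\rho}}\ket{0\cdots0}$. Then
\[
\re\omega\ge\E_x\cos\Big(\frac{nt}2\ip{\widetilde M(x)-M(x)}{\rho}\Big)-p\ge1-6p.
\]
Indeed, since $\nrm\rho_1=1$, the angle is at most $nt\xi/2\le p$ in absolute value, except on a fraction $2p$ of the strings, and those lower the average by at most $4p$. The trace distance is therefore at most $\sqrt{1-|\omega|^2}\le\sqrt{2-2\re\omega}\le\sqrt{12p}\le4\sqrt p$.

We use $W$ a total of $\bigO{nt+\log(1/p)}=\bigO{nt}$ times. Each use, with its zero-tests, takes $\bigOt{a+d^{2.5}}$ gates and depth $\widetilde{\mathcal O}(\sqrt d+\log a)$. The table is computed and uncomputed once, by trees of adders with $\bigOt{nd^2}$ gates and depth $\bigOt1$.
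\end{proof}

\section{Mixed-state tomography}

Propositions~\ref{prop:read} and~\ref{prop:prepare} together halve the operator-norm error of an estimate. In this section we iterate them and pass to the other Schatten norms.

\subsection{From the operator norm to Schatten norms}

The rounding below is the one used in \cite[Corollary~44]{vACGN}; we include its proof. For a Hermitian matrix $H$, let $H_+$ be obtained by setting its negative eigenvalues to zero.

\begin{lemma}\label{lem:round}
Suppose $\nrm{\sigma-\rho}\le\eta$, and let $H:=\frac12(\sigma+\sigma^\dagger)$ and $\tilde\rho:=(H-\eta I)_+$. Then $\nrm{\tilde\rho-\rho}_q\le4\eta r^{1/q}$ for all $q\in[1,\infty]$.
\end{lemma}

\begin{proof}
We have $\nrm{H-\rho}\le\eta$. Thus $H-\eta I\preceq\rho$, and so $\tilde\rho$ has rank at most $r$. Also, every eigenvalue $\mu$ of $H$ is at least $-\eta$, so replacing it by $\max\{\mu-\eta,0\}$ moves it by at most $\eta$. Hence $\tilde\rho-\rho$ has at most $2r$ nonzero singular values, each at most $2\eta$.
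\end{proof}

\subsection{Tomography by repeated halving}

\begin{algorithm}[ht]
\caption{Mixed-state tomography}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} access to $U$ and $U^\dagger$, and parameters $r,q,\eps,\delta$
\State Set $K:=\lceil\log_2(4r^{1/q}/\eps)\rceil$ and $\sigma_0:=0$
\For{$s=0,\dots,K-1$}
\State Set $p:=(2^{s-K}\delta/5)^2$, and let $n=n_s$ be given by \eqref{eq:n}
\State Prepare the probe state of $2^s(\rho-\sigma_s)$ using Proposition~\ref{prop:prepare}
\State Measure $Y$ on every probe qubit to get $y$, and set $\sigma_{s+1}:=\sigma_s+2^{-s}M(y)$
\EndFor
\State \textbf{Return} $\tilde\rho:=\big(\frac12(\sigma_K+\sigma_K^\dagger)-2^{-K}I\big)_+$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\rho\in\C^{d\times d}$ be a state of rank at most $r$, with a purification prepared by an $a$-qubit unitary $U$. For all $\eps,\delta\in(0,\frac13]$ and $q\in[1,\infty]$, Algorithm~\ref{alg:main} returns a positive semidefinite matrix $\tilde\rho$ such that $\nrm{\tilde\rho-\rho}_q\le\eps$ with probability at least $1-\delta$. It makes
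\[
\bigO{\frac{d+\log(1/\delta)}{\eps}\,r^{1/q}}
\]
queries, and uses $\bigOt{\frac{da+d^{3.5}}{\eps}r^{1/q}}$ other gates in depth $\bigOt{\frac{d^{1.5}+d\log a}{\eps}r^{1/q}}$.
\end{theorem}

\begin{proof}
We maintain the invariant $\nrm{\rho-\sigma_s}\le2^{-s}$, which holds for $s=0$. If it holds at the start of round $s$, then $A:=2^s(\rho-\sigma_s)$ has norm at most $1$. By Propositions~\ref{prop:read} and~\ref{prop:prepare},
\[
\nrm{\rho-\sigma_{s+1}}=2^{-s}\nrm{A-M(y)}\le2^{-s-1},
\]
except with conditional probability at most $p+4\sqrt p\le5\sqrt p=2^{s-K}\delta$. These probabilities sum to less than $\delta$. If no round fails, then Lemma~\ref{lem:round} gives $\nrm{\tilde\rho-\rho}_q\le4\cdot2^{-K}r^{1/q}\le\eps$.

For the costs, note that $2^K<8r^{1/q}/\eps$ and
\[
\sum_{s=0}^{K-1}2^sn_s=\bigO{\sum_{s=0}^{K-1}2^s\big(d+\log(1/\delta)+K-s\big)}=\bigO{2^K\big(d+\log(1/\delta)\big)}.
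\]
All three bounds follow by summing those of Proposition~\ref{prop:prepare} with $t=2^s$, since $n$, $t$ and $1/p$ are at most polynomial in $d/(\delta\eps)$.
\end{proof}

\paragraph{Comparison with the original statement.}
Put $\Lambda:=\log_2(d/(\delta\eps))$ and $\kappa:=\lceil\log_2(1/\delta)/d\rceil$. The query bound of \cite[Theorem~45]{vACGN} is $\mathcal O(d\Lambda^{3/2}\sqrt\kappa\,r^{1/q}/\eps)$. Since $\kappa\le\Lambda$, we have $d+\log_2(1/\delta)\le2d\kappa\le2d\sqrt{\Lambda\kappa}$. So our bound is smaller by a factor $\Omega(\Lambda)$ for all parameters. The gate bounds are identical.

The depth bounds differ only in our term $d\log a$, which comes from the zero-tests and is dominated unless $a>2^{\sqrt d}$. The original circuit has this term too \cite[Corollary~32]{vACGN}, although the final statement omits it. In the present model it can be removed. With measurements and classical feed-forward, a parity of up to $b$ qubits can be coherently added to a target with $\bigO b$ gates in constant depth~\cite{BFLN}. Replace each zero-test in our use of Lemma~\ref{lem:sim} by a test that $g$ uniformly random parities of the ancillas vanish. A nonzero string passes with probability $2^{-g}$, so any fixed state is perturbed by at most $2^{1-g/2}$ in expected norm. For a suitable $g=\bigO{\log(nt/p)}$, the $\bigO{nt}$ perturbations sum to at most $\sqrt p/2$, and $\sqrt{12p}+\sqrt p/2\le4\sqrt p$. Proposition~\ref{prop:prepare} then holds without its $\log a$ term, and the total depth is $\bigOt{d^{1.5}r^{1/q}/\eps}$ for every $a$.

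\section{Open problems}

We close with two questions that the proof leaves open.

\paragraph{Space and adaptivity.}
Algorithm~\ref{alg:main} uses $\bigOt{d^3}$ probe qubits and $\bigO{\log(r/\eps)}$ adaptive rounds. The algorithm of \cite{vACGN} has a grid register of only $\bigOt{d^2}$ qubits, is non-adaptive, and also provides nearly unbiased estimates of the entries. None of these features is part of the theorem. Can they be kept with an equally short proof?

\paragraph{Gate complexity.}
The gate count is dominated by Lemma~\ref{lem:encode}, which consults a table of size about $d^2$ roughly $\sqrt d$ times per query. Is there a more structured family of random matrices that can be block-encoded faster, and for which Proposition~\ref{prop:read} still holds?

\end{document}
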